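# LINEAR CONVERGENCE OF A DAMPED SELF-SCALING QUASI-NEWTON METHOD WITH WOLFE STEPS FOR CLASSES OF NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-scaling and damping of the gradient difference are combined in a DFP-type method for locally Lipschitz functions. The method accepts any step that satisfies the weak Wolfe conditions with small constants, and it uses no bundles, sampling or restarts. With a rank-one safeguard, it is shown to converge locally R-linearly, from any initial matrix, at every local minimizer of almost every linear perturbation of a locally Lipschitz semialgebraic function. Convexity is not required. Without the safeguard, and with damping matched to a growth constant $K$, it needs $O(nK^3\ln(1/\epsilon))$ iterations for convex functions of $n$ variables, while conditioning adds only a logarithmic term. The constant is finite for sharp minima and for strongly semismooth minima with quadratic growth. For a suitable scaling and line search, and a small safeguard parameter, convergence to a smooth nondegenerate minimizer is q-superlinear with unit steps.

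**Key words.** Nonsmooth optimization, quasi-Newton methods, self-scaling, damping, Wolfe conditions, linear convergence.

**AMS subject classifications.** 90C53, 65K05, 49J52

## 1. Introduction.

We study quasi-Newton methods for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is locally Lipschitz but need not be differentiable or convex. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.2}$$

where $B_k$ is positive definite and $g_k$ is one element of the Clarke subdifferential $\partial f(x_k)$. With $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$, the steplength satisfies the weak Wolfe conditions

$$f_k-f_{k+1}\ge-\sigma_0g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma_1g_k^Td_k. \tag{1.3}$$

Our starting point is the combined class of Al-Baali and Khalfan (2012),

$$B_{k+1}=\tau_k\Big(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\theta_k\widehat w_k\widehat w_k^T\Big)+\frac{\widehat y_k\widehat y_k^T}{\widehat y_k^Ts_k},\qquad \widehat w_k=(s_k^TB_ks_k)^{1/2}\Big(\frac{\widehat y_k}{\widehat y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\Big). \tag{1.4}$$

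Here $\tau_k$ is a self-scaling parameter and $\widehat y_k$ modifies $y_k=g_{k+1}-g_k$, for instance by the damping formula of Powell (1978),

$$\widehat y_k=\varphi_ky_k+(1-\varphi_k)B_ks_k. \tag{1.5}$$

Their analysis concerns smooth strongly convex functions, where the aim is to retain the convergence properties of the BFGS method. Their experiments suggest that the combination offers more, since it made even the DFP choice $\theta_k=1$ reliable. (The unmodified DFP method can fail on strongly convex functions; see Liu et al., 2026.) We ask whether the combination gives fast convergence on problems where BFGS itself can fail.

Nonsmooth problems are the natural test. Lewis and Overton (2013) observed that BFGS with conditions (1.3) typically converges R-linearly on them, and asked for a proof for semialgebraic functions. Guo and Lewis (2018) proved convergence for some convex functions, including the Euclidean norm. Xie (2026) proved convergence, without a linear rate, for all norms and several other structured convex classes. He also found a coercive convex polyhedral function with a unique minimizer on which BFGS converges to a nonstationary point.

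Other approaches change the method. Globally convergent variable metric methods can be based on bundles or sampling (Lukšan and Vlček, 1999, and Curtis, Robinson and Zhou, 2020). Dilation along the subgradient converges linearly under a condition like (3.2) below, but it uses the optimal value and is not a descent method (Shor, 1985). Krutikov et al. (2022) study rank-two corrections whose parameters depend on the shape of the subgradient set. Han and Lewis (2023) obtain local linear convergence for strongly convex max-functions from a suitable set of starting points. At generic minimizers of semialgebraic functions, Davis and Jiang (2025) obtain a nearly linear rate with a method of Goldstein type.

In this paper we combine a fixed amount of damping with self-scaling and $\theta_k=1$, and obtain a linear rate at these minimizers using only Wolfe steps. Section 2 defines the method, which has an optional rank-one safeguard. Section 3 gives a global bound, proportional to $n$, for convex functions that satisfy a growth condition. Section 4 proves the main result, local R-linear convergence of the safeguarded method at generic semialgebraic minimizers, with parameters that do not depend on $f$. Section 5 gives conditions for superlinear convergence at smooth minimizers, and Section 6 concludes. All rates count iterations, each of which contains one line search.

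## 2. A Damped Self-Scaling Update.

We write $t_+=\max(t,0)$ and $\|z\|_B=(z^TBz)^{1/2}$. Throughout, the constants satisfy

$$0<\varphi\le\tfrac1{16},\qquad 0<\sigma_0<\sigma_1\le\varphi/8,\qquad \nu=\varphi^2/8,\qquad\lambda\ge0. \tag{2.1}$$

**Algorithm 2.1**

Step 0. Choose $x_1$, $g_1\in\partial f(x_1)$ and a symmetric positive definite $B_1$. Set $k:=1$.

Step 1. Stop if $g_k=0$.

Step 2. Compute $d_k=-B_k^{-1}g_k$ and $q_k=g_k^TB_k^{-1}g_k$.

Step 3. Find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$ satisfying (1.3). Put $a_k=-g_k^Ts_k$.

Step 4. Compute

$$r_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad p_k=\frac{g_k-\varphi g_{k+1}}{1-\varphi r_k},\qquad w_k=g_k-p_k.$$

Step 5. Set $\lambda_k=\lambda$ if $a_k<\lambda\|s_k\|^2$, and $\lambda_k=0$ otherwise. Choose $\tau_k>0$ and $\gamma_k$ such that

$$1-\nu+\varphi(-r_k-\tfrac12)_+\le\gamma_k\le1+\nu+\varphi(-r_k)_+. \tag{2.2}$$

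Step 6. Compute

$$C_k=B_k+\frac{\gamma_kp_kp_k^T+w_kw_k^T-g_kg_k^T}{q_k},\qquad B_{k+1}=\tau_k\Big(C_k+\lambda_k^2\frac{s_ks_k^T}{q_k}\Big). \tag{2.3}$$

Step 7. Increase $k$ by one and return to Step 1.

Note that (1.3) gives $r_k\le\sigma_1$. Step 3 is always possible when $f$ is bounded below. Indeed, let $\alpha_k$ minimize $f(x_k+\alpha d_k)+\sigma_0\alpha q_k$ over $\alpha\ge0$. The first condition in (1.3) then holds. The Clarke derivative at $x_{k+1}$ along $d_k$ is at least $-\sigma_0q_k$, so some subgradient satisfies the second. We allow $\alpha_k=0$ because $d_k$ need not be a descent direction at a kink.

If $\alpha_k>0$ and $\lambda_k=0$, then (2.3) is update (1.4) with $\theta_k=1$ and $\widehat y_k=-\tau_k\gamma_k\alpha_kp_k$. The admissible choice

$$\gamma_k=1-\varphi r_k,\qquad\tau_k=1/(1-\varphi+\varphi\alpha_k)$$

gives exactly Powell's vector (1.5), with $\varphi_k=\varphi\alpha_k\tau_k$. Other choices give positive multiples of this vector. The term containing $\lambda_k$ is the safeguard. It lies outside class (1.4), and plays a role similar to the multiple of $s_k$ that Li and Fukushima (2001) add to $y_k$. The inverse of $B_k$ can be updated in $O(n^2)$ operations.

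For $\lambda=0$ the method is invariant under linear changes of variables. For any $\lambda$, the matrices $B_k/(\tau_1\cdots\tau_{k-1})$ satisfy (2.3) with $\tau_k=1$ and the same $x_k$, $g_k$ and $\gamma_k$. We may therefore take $\tau_k=1$ in all proofs before Section 5. Inside proofs we often omit the subscript $k$ and write $g_+$ for $g_{k+1}$, and similarly for other quantities.

Define

$$\Psi_k=\ln\det B_k-\varphi^2\ln q_k,\qquad\chi_k=\max(1,\lambda\|s_k\|^2/a_k),$$

with $\chi_k=1$ if $s_k=0$. The following lemma shows that every update increases $\Psi_k$ by a fixed amount. It also shows that $C_k$ does not lengthen any vector along which the two subgradients have comparable positive slopes.

**Lemma 2.2.** *Let $\tau_k=1$ and $g_{k+1}\neq0$. Then $C_k$ is positive definite,*

$$\Psi_{k+1}\ge\Psi_k+\varphi^2/2+\ln\chi_k, \tag{2.4}$$

$$C_k\preceq B_k+\frac{g_kg_k^T+16\varphi^2g_{k+1}g_{k+1}^T}{2q_k}, \tag{2.5}$$

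*and*

$$\|z\|_{C_k}\le\|z\|_{B_k}\quad\text{if}\quad g_k^Tz>0\ \text{ and }\ 2\varphi\le\frac{g_{k+1}^Tz}{g_k^Tz}\le\frac1{2\varphi}. \tag{2.6}$$

*Proof.* To compute $\det C/\det B$ and $X=g_+^TC^{-1}g_+/q$, change variables and scale both subgradients so that $B=I$ and $q=1$. Then $p^Tg=1$ and $w^Tg=0$. If $z^\perp$ is the component of $z$ orthogonal to $g$, then

$$z^TCz=\gamma(p^Tz)^2+\|z^\perp\|^2+(w^Tz^\perp)^2.$$

The change of coordinates from $(g^Tz,z^\perp)$ to $(p^Tz,z^\perp)$ has determinant one, and $g_+=rp+w/\varphi$. Hence $C$ is positive definite and, with $W=w^TB^{-1}w/q$,

$$\frac{\det C}{\det B}=\gamma(1+W),\qquad X=\frac{r^2}\gamma+\frac{W}{\varphi^2(1+W)}. \tag{2.7}$$

Let $\omega=(-r-\frac12)_+$. Then $2|r|\le1+2\omega$, and (2.2) gives

$$(1-\nu)(1+\varphi\omega)\le\gamma\le2(1+\varphi\omega).$$

Since $W/(1+W)\le\ln(1+W)$, it follows that

$$\frac X{(1+2\omega)^2}\le\frac13+\frac{\ln(1+W)}{\varphi^2}.$$

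We apply $\ln t\le t-1$ to the left side, and use $(1+2\omega)^{4\varphi^2}\le1+8\varphi^2\omega\le1+\varphi\omega$. This yields

$$\varphi^2\ln X\le\tfrac12\ln(1+\varphi\omega)+\ln(1+W)-\tfrac23\varphi^2.$$

As $\ln(1-\nu)\ge-\varphi^2/6$, we obtain

$$\ln\frac{\det C}{\det B}-\varphi^2\ln X\ge\frac{\varphi^2}2+\frac12\ln(1+\varphi\omega). \tag{2.8}$$

If $\lambda_k=0$, then $\chi=1$ and (2.4) follows. Otherwise, return to the original variables. Since $B_+\succeq C$, we have $q_+/q\le X$. Also $s^TCs=\gamma a^2/q$, so

$$\frac{\det B_+}{\det C}=1+\frac{\lambda^2s^TC^{-1}s}q\ge1+\frac{\lambda^2\|s\|^4}{q\,s^TCs}=1+\frac{\chi^2}\gamma\ge\frac{2\chi}{\sqrt\gamma}\ge\frac\chi{\sqrt{1+\varphi\omega}}.$$

Together with (2.8), this proves (2.4).

Now fix $z$ and put $\zeta=g^Tz$, $h=\varphi g_+^Tz$ and $l=1/(1-\varphi r)$. Then $z^T(C-B)z=(F-\zeta^2)/q$, where

$$F=\gamma l^2(\zeta-h)^2+\big((1-l)\zeta+lh\big)^2.$$

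Let $Q(\xi)=(1+\nu)(\zeta-\xi)^2+\xi^2$. If $r\le0$, then $0<l\le1$ and $\gamma l\le1+\nu$, so convexity gives $F\le(1-l)\zeta^2+lQ(h)$. If $r>0$, then $\gamma\le1+\nu$, so $F\le Q((1-l)\zeta+lh)$. In both cases,

$$F\le\max(\zeta^2,Q(\xi)),\qquad\xi=\frac{h-t\zeta}{1-t},\qquad t=\varphi\max(r,0)\in[0,\nu].$$

Inequality (2.5) follows from

$$Q(\xi)\le\frac{1+\nu}{(1-\nu)^2}\big[(\zeta-h)^2+(h-t\zeta)^2\big]\le\tfrac32\zeta^2+8h^2,$$

where we used $(\zeta-h)^2\le\frac54\zeta^2+5h^2$ and $(h-t\zeta)^2\le2h^2+2\nu^2\zeta^2$.

Finally, the hypothesis of (2.6) means that $16\nu\le h/\zeta\le\frac12$. Thus $\bar\xi=\xi/\zeta$ lies in $[\nu,\frac12]$, and

$$Q(\xi)/\zeta^2\le1+\nu-2\bar\xi(1-\bar\xi)\le1.\qquad\square$$

## 3. Convex Functions.

For a reference point $x_*$, let $\Delta(x)=f(x)-f(x_*)$, $\Delta_k=\Delta(x_k)$ and $e_k=x_k-x_*$. When $\Delta_{k+1}>0$, put $\eta_k=\ln(\Delta_k/\Delta_{k+1})\ge0$. The first Wolfe condition gives

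$$a_k\le\eta_k\Delta_k/\sigma_0. \tag{3.1}$$

We will follow the quantity $\|e_k\|_{B_k}$, as Shor (1985) does for space dilation and Xie (2026) does for BFGS.

**Theorem 3.1.** *Let $\lambda=0$ and $\varphi\le1/(4K)$. Suppose that, for $k=1,\dots,N+1$,*

$$0<\Delta_k\le g_k^Te_k\le K\Delta_k \tag{3.2}$$

*and $g_k^TB_1^{-1}g_k\le L^2$. Then, with $R=\|e_1\|_{B_1}$,*

$$N\le\frac{8(n+1)}{\varphi^2}\left[\ln\frac{2LR}{\varphi\Delta_1}+\Big(1+\frac1{\sigma_0}\Big)\ln\frac{\Delta_1}{\Delta_{N+1}}\right]. \tag{3.3}$$

*Proof.* Let $E_k=\|e_k\|_{B_k}$ and $t=\eta_k/\sigma_0$. We first show that

$$E_{k+1}\le\exp(t)E_k. \tag{3.4}$$

Put $\zeta=g^Te$. Since $Bs=-(a/q)g$, we have

$$\|e_+\|_B^2=E^2+\frac{(\zeta-a)^2-\zeta^2}q.$$

Also $\zeta^2\le qE^2$ by Cauchy's inequality, and $a\le t\Delta\le t\zeta$ by (3.1).

Suppose that $t\le\frac12$. Then $\Delta_+\ge\Delta/2$, so both $g^Te_+=\zeta-a$ and $g_+^Te_+$ lie in $[\Delta/2,K\Delta]$. Hence (2.6) gives $E_+\le\|e_+\|_B\le E$.

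Suppose instead that $t>\frac12$. We have $|\zeta-a|\le\max(1,t)\zeta$ and $0<\varphi g_+^Te_+\le\zeta/4$. Thus (2.5) gives

$$E_+^2\le E^2+\frac{\frac32(\zeta-a)^2-\frac12\zeta^2}q\le2\max(1,t)^2E^2\le\exp(2t)E^2.$$

This proves (3.4).

It follows that $E_k\le R(\Delta_1/\Delta_k)^{1/\sigma_0}$. Hence $q_k\ge\Delta_k^2/E_k^2\ge L^2\exp(-\Gamma)$ for $k\le N+1$, where

$$\Gamma=2\ln\frac{LR}{\Delta_1}+2\Big(1+\frac1{\sigma_0}\Big)\ln\frac{\Delta_1}{\Delta_{N+1}}.$$

Note that $\Gamma\ge0$, because $q_1\le L^2$. By invariance we may take $B_1=I$. Then (2.5) yields $\operatorname{trace}B_{N+1}\le n+N\exp(\Gamma)$. By (2.4) and the arithmetic-geometric mean inequality,

$$\tfrac12\varphi^2N\le\Psi_{N+1}-\Psi_1\le n\ln(1+N/n)+(n+1)\Gamma.$$

Since $n\ln(1+N/n)\le\varphi^2N/4+n\ln(4/\varphi^2)$, we obtain (3.3). □

**Corollary 3.2.** *Let $f$ be convex with a minimizer $x_*$, let $\Omega=\{x:f(x)\le f_1\}$ be bounded, and let $L$ bound $\|g\|_{B_1^{-1}}$ for the subgradients on $\Omega$. Let $0<\epsilon<\Delta_1$, and let $K\ge1$ satisfy*

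$$g^T(x-x_*)\le K\Delta(x)\quad\text{whenever } x\in\Omega,\ \Delta(x)>\epsilon,\ g\in\partial f(x).$$

*Then Algorithm 2.1 with $\lambda=0$, $\varphi=1/(16K)$ and $\sigma_0=\varphi/16$ reaches $\Delta_k\le\epsilon$ within*

$$O\Big(nK^2\ln\frac{2KLR}{\Delta_1}+nK^3\ln\frac{\Delta_1}\epsilon\Big)$$

*iterations, where the implied constant is absolute. Such a $K$ always exists. It can be chosen independently of $\epsilon$, so that convergence is globally R-linear, in each of the following cases.*

1. *$\Delta$ is positively homogeneous of degree $j$ in $x-x_*$. Then $K=j$.*
2. *$f$ is a polynomial of degree $j$. Then $K=j^2$.*
3. *The minimum is sharp: $\Delta(x)\ge\mu\|x-x_*\|$ near $x_*$, for some $\mu>0$.*
4. *Near $x_*$, $\Delta(x)\ge\mu\|x-x_*\|^2$ for some $\mu>0$, and $g^T(x-x_*)-\Delta(x)=O(\|x-x_*\|^2)$ for $g\in\partial f(x)$.*

*Proof.* Convexity gives $\Delta_k\le g_k^Te_k$, so Theorem 3.1 applies as long as $\Delta_{N+1}>\epsilon$. A constant $K$ exists because $g^T(x-x_*)$ is bounded on $\Omega$.

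Case 1 is Euler's identity. In case 2, the polynomial $t\mapsto\Delta(x_*+t(x-x_*))$ maps $[0,1]$ into $[0,\Delta(x)]$. By Markov's inequality, its derivative at $1$ is at most $j^2\Delta(x)$. In cases 3 and 4 the minimizer is unique. The ratio $g^T(x-x_*)/\Delta(x)$ is bounded near $x_*$ by hypothesis, and on the rest of $\Omega$ by compactness. □

Case 1 includes all norms. Case 3 includes every polyhedral function with a unique minimizer, and therefore the polyhedral function on which BFGS fails in Xie (2026). The second condition in case 4 holds for strongly semismooth functions. Examples are finite maxima of $C^2$ functions and the largest eigenvalue of an affine symmetric matrix function (Sun and Sun, 2002).

## 4. Nonconvex Functions.

Condition (3.2) can fail arbitrarily close to a minimizer that lies on a curved ridge. We therefore split $x-x_*$ into a smooth and a nonsmooth component, as in the $\mathcal{VU}$ theory of Lemaréchal, Oustry and Sagastizábal (2000), and give the two components different weights.

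**Assumption 4.1.** *There are an orthogonal projector $P$, a constant $c_0$ and a bounded neighborhood $\mathcal N$ of $x_*$ such that, for $x\in\mathcal N$ and $g\in\partial f(x)$, the vectors $u=P(x-x_*)$ and $v=(I-P)(x-x_*)$ satisfy*

$$\|u\|^2+\|v\|\le c_0\Delta(x),\qquad\|Pg\|^2\le c_0\Delta(x),\qquad c_0>0, \tag{4.1}$$

$$\tfrac12\Delta(x)\le g^T(\tfrac12u+v)\le2\Delta(x). \tag{4.2}$$

Theorem 4.4 shows that this assumption is generic. The algorithm does not use $P$.

The main difficulty is that a Wolfe step may be long and yet reduce $f$ very little. On such a step the safeguard makes $\chi_k$ large, and (2.4) compensates for the lack of progress. The next lemma makes this precise. Given $P$, we write

$$S_k=\Delta_k^{-1/2}P+(I-P),\qquad t_k=\|s_k\|/\sqrt{\Delta_k}.$$

**Lemma 4.2.** *Consider an infinite run with $\lambda>0$ and all $\Delta_k>0$. Let $c\ge1$, $K\ge2$ and $\varphi\le1/(8K)$. Suppose that there are vectors $z_k$ such that*

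$$\tfrac12\le g_k^Tz_k\le K,\qquad\max\big(\Delta_k,\ t_k,\ \|S_kg_k\|,\ \|S_k^{-1}z_k\|\big)\le c \tag{4.3}$$

*for all $k$ and, whenever $\eta_k\le1$,*

$$z_{k+1}=z_k+\kappa_k\frac{s_k}{\Delta_k}+S_k\xi_k,\qquad|\kappa_k|\le c,\quad\|\xi_k\|\le c(\eta_k+t_k). \tag{4.4}$$

*Then $\Delta_k=O(\vartheta^k)$, where $\vartheta<1$ depends only on $n,c,\varphi,\sigma_0$ and $\lambda$.*

*Proof.* The constants $c_i$ and the implied constants below depend only on these five quantities. Let $\delta=1/(8c)$ and

$$E_k=\max_{\|\xi\|\le\delta}\|z_k+S_k\xi\|_{B_k},\qquad b_k=\|S_kB_kS_k\|^{1/2}.$$

Comparing $\xi$ with $-\xi$, and using (4.3) and Cauchy's inequality, we find

$$\delta b_k\le E_k\le(c+\delta)b_k,\qquad1/q_k\le4E_k^2. \tag{4.5}$$

Moreover, $\det B_k\le c^nb_k^{2n}$. Hence, with $m=2(n+\varphi^2)$,

$$\Theta_k:=m\ln E_k-\Psi_k\ge-c_1. \tag{4.6}$$

We need two estimates of the growth of $E_k$. The first holds on every iteration. We have $S^{-1}S_+=I+(\exp(\eta/2)-1)P$ and $\|Ss\|\le ct$. Thus (2.3) and (2.5) give

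$$b_+^2\le\exp(\eta)\Big(b^2+\frac{c^2+\lambda^2c^2t^2}q\Big).$$

By (4.5) and $t\le c$, it follows that

$$\ln(E_+/E)\le c_2+\eta. \tag{4.7}$$

The second estimate is that, for all sufficiently small $\varepsilon>0$,

$$\ln(E_+/E)\le c_3\varepsilon\qquad\text{if }\eta\le\varepsilon\text{ and }t\le\varepsilon. \tag{4.8}$$

To prove it, let $\|\xi\|\le\delta$, $z=z_k+S\xi$ and $z'=z_{k+1}+S_+\xi$. By (4.4),

$$z'=z+\kappa s/\Delta+S\xi',\qquad\|\xi'\|=O(\varepsilon).$$

By (3.1) and (4.5),

$$|g^Ts|/\Delta\le\varepsilon/\sigma_0,\qquad\|s\|_B/\Delta=a/(\Delta\sqrt q)\le2E\varepsilon/\sigma_0.$$

Consequently $\|z'\|_B\le(1+O(\varepsilon))E$ and $g^Tz'=g^Tz+O(\varepsilon)$.

Both $g^Tz$ and $g_+^Tz'$ lie in $[\frac38,K+\frac18]$. For small $\varepsilon$, therefore, $g^Tz'$ and $g_+^Tz'$ lie in $[\frac13,K+\frac16]$. Their ratio is between $1/(4K)$ and $4K$, so (2.6) gives $\|z'\|_C\le\|z'\|_B$. Finally,

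$$|s^Tz'|\le\|S_+s\|\,\|S_+^{-1}z'\|=O(\varepsilon),$$

so the safeguard adds at most $O(\varepsilon^2)E^2$ to $\|z'\|_C^2$. Taking the maximum over $\xi$ proves (4.8).

Fix $\varepsilon$ so small that (4.8) holds and $mc_3\varepsilon\le\varphi^2/4$. Then fix $\bar\eta\in(0,\varepsilon]$ such that

$$\ln(\lambda\sigma_0\varepsilon^2/\bar\eta)\ge m(c_2+\varepsilon).$$

We apply (2.4) in three cases.

1. If $\eta\le\bar\eta$ and $t\le\varepsilon$, then (4.8) gives $\Theta_+\le\Theta-\varphi^2/4$.
2. If $\eta\le\bar\eta$ and $t>\varepsilon$, then (3.1) gives $\chi\ge\lambda t^2\Delta/a\ge\lambda\sigma_0\varepsilon^2/\bar\eta$. By (4.7), $\Theta_+\le\Theta-\varphi^2/2$.
3. If $\eta>\bar\eta$, then (4.7) gives $\Theta_+\le\Theta-\varphi^2/2+c_4\eta$, where $c_4=m(1+c_2/\bar\eta)$.

Thus $\Theta_{k+1}\le\Theta_k-\varphi^2/4+c_4\eta_k$ for every $k$. Summing and using (4.6), we obtain

$$\tfrac14\varphi^2N\le\Theta_1+c_1+c_4\ln(\Delta_1/\Delta_{N+1}).$$

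This is the assertion, with $\vartheta=\exp(-\varphi^2/(4c_4))$. □

**Theorem 4.3.** *Let Assumption 4.1 hold, and let the constants satisfy (2.1) with $\lambda>0$.*

*(a) There is $\vartheta<1$ such that every infinite run whose iterates eventually remain in $\mathcal N$ satisfies*

$$f_k-f(x_*)=O(\vartheta^k),\qquad\|x_k-x_*\|=O(\vartheta^{k/2}).$$

*The number $\vartheta$ does not depend on $x_1$, $B_1$ or the choices in Steps 3 and 5.*

*(b) Suppose also that $\Omega=\{x:f(x)\le f_1\}$ is bounded and that $x_*$ is its only Clarke stationary point. Then there is $\bar\varphi>0$, depending only on $f$ and $f_1$, such that the conclusion of (a) holds for every infinite run with $\varphi\le\bar\varphi$.*

*Proof.* (a) After dropping finitely many iterations, all $x_k$ lie in $\mathcal N$. If some $\Delta_k=0$, all later iterates equal $x_*$. Otherwise, let $u_k$ and $v_k$ be the two components of $e_k$, and put

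$$z_k=(\tfrac12u_k+v_k)/\Delta_k.$$

The function $f$ and its subgradients are bounded on $\mathcal N$, and (4.1) gives $\|e_k\|+\|e_{k+1}\|=O(\sqrt{\Delta_k})$. Hence (4.1) and (4.2) imply (4.3) with $K=2$. Moreover,

$$z_{k+1}=\exp(\eta_k)\Big(z_k+\frac{s_k}{\Delta_k}-\frac{Ps_k}{2\Delta_k}\Big).$$

This gives (4.4) with

$$\kappa_k=\exp(\eta_k),\qquad\xi_k=(\kappa_k-1)S_k^{-1}z_k-\frac{\kappa_kPs_k}{2\sqrt{\Delta_k}}.$$

Since $\varphi\le1/16$, Lemma 4.2 applies.

(b) Here $x_*$ is the unique global minimizer, so $\{x:\Delta(x)\le\epsilon_0\}\subset\mathcal N$ for some $\epsilon_0>0$. By (a), it suffices to exclude a run that stays in the compact set $\Omega'=\{x\in\Omega:\Delta(x)\ge\epsilon_0\}$.

By separation and the upper semicontinuity of $\partial f$, each point of $\Omega'$ has a neighborhood and a vector $z$ such that $g^Tz\ge\frac12$ for all subgradients on that neighborhood. A smooth partition of unity then gives a Lipschitz field $z(x)$ and a constant $K\ge2$ with

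$$\tfrac12\le g^Tz(x)\le K\qquad(x\in\Omega',\ g\in\partial f(x)).$$

Let $\bar\varphi=1/(8K)$. A run in $\Omega'$ satisfies the hypotheses of Lemma 4.2 with $P=0$, $z_k=z(x_k)$ and $\kappa_k=0$. Hence $\Delta_k\to0$, a contradiction. □

In particular, suppose that $x_*$ satisfies Assumption 4.1 and is the unique global minimizer of a function with bounded level sets. Then part (a) covers every run that starts in a sufficiently low level set.

To show that the assumption is generic, we use the projection formula of Bolte et al. (2007), in the strengthened form of Bianchi, Hachem and Schechtman (2024). It states that, for a locally Lipschitz semialgebraic function $F$, the space $R^n$ has a finite partition into semialgebraic $C^2$ manifolds, called strata, with the following properties. The function $F$ is $C^2$ on each stratum $M$. For each $\bar x\in M$,

$$\|P_{\bar x}g-\nabla_MF(\bar x)\|\le\text{const}\cdot\|x-\bar x\|\qquad(x\text{ near }\bar x,\ g\in\partial F(x)), \tag{4.9}$$

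where $P_{\bar x}$ projects onto the tangent space of $M$ at $\bar x$ and $\nabla_MF$ is the gradient along $M$.

The first part of the next proof recovers growth properties whose genericity is known (see Drusvyatskiy, Ioffe and Lewis, 2016). Standard facts on semialgebraic sets can be found in Bochnak, Coste and Roy (1998).

**Theorem 4.4.** *Let $F:R^n\to R$ be locally Lipschitz and semialgebraic. For almost every $\ell\in R^n$, every local minimizer $x_*$ of $f(x)=F(x)-\ell^Tx$ satisfies Assumption 4.1. Thus $x_*$ has a neighborhood such that, for any constants (2.1) with $\lambda>0$, every infinite run that eventually remains there converges R-linearly to $x_*$.*

*Proof.* For a closed ball $D$ with rational center and radius, let

$$\psi(\ell)=\max_{x\in D}\,(\ell^Tx-F(x)).$$

This function is convex and semialgebraic, so it is $C^2$ on an open semialgebraic set of full measure. On that set the maximizer is unique and equals $x(\ell)=\nabla\psi(\ell)$. The boundaries of the finitely many semialgebraic sets $\{\ell:x(\ell)\in M\}$ have measure zero. After removing them, the stratum that contains $x(\ell)$ is locally constant. We take $\ell$ outside the exceptional sets of all these countably many balls.

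Let $x_*$ be a local minimizer of $f$. Choose $D$ so that $x_*$ is interior to $D$ and minimizes $f$ on $D$. Then $x_*=x(\ell)$. Let $M$ be its stratum and let $P=P_{x_*}$.

For small $h$ we have $\psi(\ell+h)\le\psi(\ell)+h^Tx_*+c\|h\|^2$ with some $c>0$. Therefore

$$\Delta(x)\ge h^T(x-x_*)-c\|h\|^2\qquad(x\in D).$$

Taking $h=(x-x_*)/(2c)$ gives $\Delta(x)\ge\|x-x_*\|^2/(4c)$ near $x_*$. In a chart of $M$, the Hessian of $f$ at $x_*$ is thus positive definite. Hence, for all small $h$, the restriction of $f(x)-h^Tx$ to a fixed neighborhood of $x_*$ in $M$ has at most one critical point.

If also $Ph=0$, then both $x_*$ and $x(\ell+h)$ are such critical points, so they coincide. It follows that $\Delta(x)\ge h^T(x-x_*)$ on $D$ for all small $h$ with $Ph=0$, and hence $\|v\|=O(\Delta(x))$. Since $\nabla_Mf(x_*)=0$, estimate (4.9) gives $\|Pg\|=O(\|x-x_*\|)$ for $g\in\partial f(x)$. This proves (4.1).

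For (4.2), we show that $g^T(\frac12u+v)/\Delta(x)\to1$ as $x\to x_*$, uniformly in $g\in\partial f(x)$. Suppose not. The graph of $\partial f$ is semialgebraic and locally bounded. The curve selection lemma therefore gives a semialgebraic curve $(x(t),g(t))$ in this graph, with $x(t)\ne x_*$ and $x(t)\to x_*$ as $t\downarrow0$, on which the ratio stays away from $1$.

Near $t=0$ we may reparametrize so that $\Delta(x(t))=t$. For small $t$, the curve $x(t)$ is $C^1$ and lies in one stratum. Thus (4.9), with $x=\bar x=x(t)$, gives $g(t)^Tx'(t)=1$.

By (4.1), the semialgebraic functions $\bar u=u/\sqrt t$ and $\bar v=v/t$ are bounded. Their Puiseux expansions show that $t\bar u'\to0$ and $t\bar v'\to0$. Differentiating $x-x_*=\sqrt t\,\bar u+t\bar v$, we obtain

$$1=\frac{g^T(\frac12u+v)}t+\Big(\frac{Pg}{\sqrt t}\Big)^Tt\bar u'+g^Tt\bar v'.$$

The last two terms tend to zero, because $Pg/\sqrt t$ and $g$ are bounded. This contradiction proves (4.2). The final assertion follows from Theorem 4.3(a). □

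Assumption 4.1 can also be checked directly for a finite maximum $f=\max_iF_i$ of $C^2$ functions. Let $i$ range over the indices active at $x_*$, and let $P$ project onto the subspace orthogonal to all $\nabla F_i(x_*)$. Suppose that there are weights $\pi_i>0$, with sum one, such that $\sum\pi_i\nabla F_i(x_*)=0$ and $\sum\pi_i\nabla^2F_i(x_*)$ is positive definite on this subspace.

Taylor expansion then gives $\Delta\ge\mu\|v\|-c\|x-x_*\|^2$ and $\Delta\ge\mu\|u\|^2-c\|v\|^2$ near $x_*$, for some $\mu,c>0$. Together with $P\nabla F_i(x)=O(\|x-x_*\|)$, these imply (4.1). For $i$ active at $x$, both $\Delta(x)$ and $\nabla F_i(x)^T(\frac12u+v)$ equal

$$\nabla F_i(x_*)^Tv+\tfrac12u^T\nabla^2F_i(x_*)u+o(\|u\|^2+\|v\|),$$

which gives (4.2). This covers, for example, the nonsmooth Rosenbrock function $8|\xi_2-\xi_1^2|+(1-\xi_1)^2$.

## 5. Superlinear Convergence.

So far $\tau_k$ has been arbitrary. The scaling $\tau_k=\rho_k:=y_k^Ts_k/s_k^TB_ks_k$ of Oren and Luenberger (1974) can prevent superlinear convergence with unit steps (Nocedal and Yuan, 1993). We avoid this by coupling the two parameters of Step 5:

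$$\tau_k=\min\big(2,\max(\tfrac12,\rho_k)\big),\qquad\gamma_k=\tau_k^\nu+\varphi(-r_k-\tfrac12)_+, \tag{5.1}$$

with $\tau_k=2$ if $s_k=0$. This choice satisfies (2.2), so all the preceding results apply to it.

We also impose two rules on the line search.

1. The unit step is accepted whenever it satisfies (1.3) with $|r_k|\le\sigma_1$.
2. If the search finds a step $\alpha$ whose slope ratio $r$ is below $-\frac12$, it also tries the secant step $\alpha/(1-r)$. That step replaces $\alpha$ if it satisfies (1.3) with slope ratio at least $-\frac12$. Otherwise $\alpha$ is kept.

The second rule is never invoked by a strong Wolfe search.

**Theorem 5.1.** *Let an infinite run use (5.1) and these rules, and let it converge to $x_*$. Suppose that $f$ has a Lipschitz continuous Hessian near $x_*$, that $\nabla f(x_*)=0$, and that the least eigenvalue of $G_*=\nabla^2f(x_*)$ exceeds $3\lambda/2$. Then $\alpha_k=1$ for all large $k$, and the convergence is q-superlinear.*

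*Proof.* We consider only large $k$. Then $s_k\ne0$, since otherwise $r_k=1$. Between $x_k$ and $x_{k+1}$, the second derivative of $f$ along $d_k$ is $(1+o(1))d_k^TG_*d_k$. If $r_k<-\frac12$, the secant step would have slope ratio $o(1)$ and would achieve the fraction $\frac12+o(1)$ of the linearly predicted decrease. It would then have been accepted. Hence $r_k\ge-\frac12$.

It follows that $a_k=y_k^Ts_k/(1-r_k)\ge\frac23y_k^Ts_k>\lambda\|s_k\|^2$. Thus $\lambda_k=0$ and $\gamma_k=\tau_k^\nu$, and we may change variables so that $G_*=I$. Condition (3.2) holds near $x_*$ with $K=3$. By Theorem 3.1, the numbers $\epsilon_k=\|e_k\|+\|e_{k+1}\|$ are summable. Also $y=s+O(\epsilon\|s\|)$.

Put $\tilde y=-y/(1-r)$ and $\mu=\varphi(1-r)/(1-\varphi r)\in[\varphi/2,3\varphi/2]$. Then

$$p=(1-\mu)g+\mu\tilde y,\qquad w=\mu(g-\tilde y),\qquad\tilde y^Ts=g^Ts.$$

Let $\perp$ denote components orthogonal to $s$, and set

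$$T=\operatorname{trace}B,\qquad b=s^TBs/\|s\|^2\le T,\qquad\beta=\|g^\perp\|^2/q.$$

The vectors $g$, $\tilde y$ and $p$ have the same component along $s$, of squared length $bq$. Moreover, $\|\tilde y^\perp\|^2=O(\epsilon^2bq)$. By convexity of the squared norm,

$$\operatorname{trace}C\le T+(\gamma-1)b+\big[\gamma(1-\mu)+2\mu^2-1\big]\beta+O(\epsilon^2T).$$

The bracket is at most $\nu-\mu(1-2\mu)\le-\varphi/4$. Next, $b=1/\rho+O(\epsilon T)$. Since $\tau$ lies between $1$ and $\rho$, we also have $(\gamma-1)/\rho\le(\tau^\nu-1)/\tau$. On $[\frac12,2]$, Taylor's theorem gives

$$\frac{\tau^\nu-1-\nu(\tau-1)}\tau\le-\frac\nu{32}(\tau-1)^2.$$

Combining these estimates yields

$$\operatorname{trace}C+\frac\nu\tau\le T+\nu-J+O(\epsilon T),\qquad J=\frac\nu{32}(\tau-1)^2+\frac\varphi4\beta. \tag{5.2}$$

We now use a variant of the trace and determinant function of Byrd and Nocedal (1989),

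$$\Phi(B)=(n+\nu)\ln(\operatorname{trace}B+\nu)-\ln\det B.$$

By (2.7), $\det B_+\ge\tau^{n+\nu}\det B$. Hence (5.2) gives

$$\Phi(B_+)-\Phi(B)\le(n+\nu)\ln\frac{\operatorname{trace}C+\nu/\tau}{T+\nu}\le-\frac J{T+\nu}+O(\epsilon).$$

The arithmetic-geometric mean inequality gives $\Phi(B)\ge\nu\ln(T+\nu)$. Since $\sum\epsilon_k<\infty$, the traces are bounded and $\sum J_k<\infty$. Thus $\tau_k\to1$ and $\beta_k\to0$. It follows that $\rho_k\to1$, $b_k\to1$ and

$$\frac{\|(B_k-I)d_k\|^2}{\|d_k\|^2}=(b_k-1)^2+b_k\beta_k\to0.$$

Since $B_kd_k=-g_k=-e_k+o(\|e_k\|)$, we conclude that $e_k+d_k=o(\|e_k\|)$. The unit step therefore has slope ratio $o(1)$ and reduces $f$ by $(\frac12+o(1))q_k$. It is accepted, and $\|e_{k+1}\|=o(\|e_k\|)$. □

## 6. Conclusion.

Damping and self-scaling lead to a quasi-Newton method with provable linear rates for nonsmooth functions under the weak Wolfe conditions. With the safeguard, the rate holds locally at all minimizers of generic locally Lipschitz semialgebraic problems, for parameters that need no knowledge of the function. Without it, the rate is global for the convex classes of Corollary 3.2, with an iteration bound proportional to $n$. Both versions are superlinear under the hypotheses of Theorem 5.1.

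The results have several limits. The Wolfe constants in (2.1) are small, and the global statements require damping that depends on $f$. The bound on $1-\vartheta$ obtained in Section 4 deteriorates exponentially with $n$, and the number of evaluations in a line search is not bounded here. By contrast, the nearly linear bound of Davis and Jiang (2025) counts evaluations and does not depend on the dimension. No numerical experiments have been made. It remains open whether some member of class (1.4) with Wolfe steps converges linearly for every convex function with bounded level sets.
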